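# A Short Proof of the PAC Bound for Learning from Multiple Noisy Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Bhattacharya, Sundararajan and Shevade gave a condition on the numbers of examples taken from several noisy annotators under which the Minimum Disagreement Algorithm (MDA) PAC learns a finite concept class. We prove their theorem, with the same hypotheses and constants, by computing the mean of one three-valued random variable and applying Markov's inequality. The same computation shows that their sample size condition can be relaxed by a factor of four, and it extends to all noise rates below $1/2$. We also give a short proof of their companion result on buying labels from strategic annotators, after making two corrections to its statement.

## 1 Background

A learner who outsources labeling receives data of uneven quality. It has to decide how many labels to request from each annotator, and what to pay when only the annotators know how reliable they are. Both questions were studied in the PAC model of [Valiant, 1984] by [Garg et al., 2012]. Their main result, Theorem 1, gives a linear inequality in the sample sizes which guarantees that MDA succeeds. Their Theorem 4 uses this inequality as the constraint in a procurement auction.

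Two lines of earlier work are relevant. The first is learning under random classification noise. A single annotator was treated by [Angluin and Laird, 1988] and [Laird, 1988]; see [Diochnos, 2026] for a recent exposition. The familiar argument through Hoeffding's inequality needs a sample of order $1/\epsilon^2$, so it does not give the bound considered here, which has order $1/\epsilon$. Other models with sources of unequal quality appear in [Crammer et al., 2005], [Awasthi et al., 2017] and [Heinecke and Reyzin, 2019].

The second is the exponential moment method of [Chernoff, 1952]. Applying it to the difference between the losses of two hypotheses is a standard route to fast rates [Barron and Cover, 1991], [Zhang, 2006]. The work closest to ours in method is [van Erven et al., 2015], which develops this route for general bounded losses and identically distributed data under the name *central condition*. Halving the weight of a hypothesis at each mistake is likewise familiar from [Littlestone and Warmuth, 1994]. We claim none of these ideas. Our observation is that for the theorem of Garg et al., the exponential moment with the fixed base 2 can be computed exactly, and this computation is the whole proof.

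The only earlier proof of that theorem known to us is the original one. For each bad hypothesis, it takes four steps:

1. It conditions on how many examples from each annotator fall where the hypothesis is wrong.
2. It invokes the multiplicative Chernoff bound, with a parameter that depends on these counts.
3. It bounds the resulting nonlinear exponent by a linear one.
4. It removes the conditioning by an $n$-fold binomial sum.

The contributions of this note are:

- We replace all four steps by one line, equation (4) below. No concentration inequality is quoted and no parameter is optimized.
- We prove the auction guarantee without a characterization of incentive compatible mechanisms and without linear programming duality. Section 3 explains the two corrections. Section 2 does not depend on it.

## 2 PAC Learning and Bounds

We first recall the model and then prove the main theorem. Logarithms are natural.

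### 2.1 PAC learning with $n$ noisy annotators

Let $\mathscr{C}$ be a class of $N<\infty$ measurable functions from an instance space $\mathscr{X}$ to $\{0,1\}$. Let $\mathbf{c}_t\in\mathscr{C}$ be the target and let $D$ be a distribution on $\mathscr{X}$. Annotator $i\in\{1,\ldots,n\}$ produces an example $\langle x,y\rangle$ by drawing $x$ from $D$ and flipping the label $\mathbf{c}_t(x)$ with probability $\eta_i$, its *noise rate*. All draws and flips are independent. Fix $0<\epsilon,\delta<1$. We use the following terms.

- The **error rate** of $h\in\mathscr{C}$ is $\mathbb{P}_{x\sim D}(h(x)\neq\mathbf{c}_t(x))$. We call $h$ **$\epsilon$-bad** if this exceeds $\epsilon$.
- An **annotation plan** is a vector $(m_1,\ldots,m_n)$ of non-negative integers. Under this plan, annotator $i$ supplies $m_i$ examples.
- A plan is **feasible** for an algorithm if, for every target and every $D$,

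$$\mathbb{P}(\text{the algorithm outputs an } \epsilon\text{-bad hypothesis})<\delta. \tag{1}$$

### 2.2 Feasible annotation plans for MDA

**Algorithm 1 (MDA)** *For $h\in\mathscr{C}$, let $L_e(h)$ be the number of examples $\langle x,y\rangle$, from all annotators together, with $h(x)\ne y$. Return any minimizer of $L_e$.*

**Theorem 1 ([Garg et al., 2012], Theorem 1)** *Let $0<\eta_i<1/3$ for all $i$, and put*

$$\psi(\eta)=-\log\left[1-\epsilon\left(1-e^{-(1-3\eta)/8}\right)\right]. \tag{2}$$

*However ties are broken, an annotation plan is feasible for MDA whenever*

$$\log(N/\delta)\le\sum_{i=1}^n m_i\psi(\eta_i). \tag{3}$$

**Proof:** Fix $h\in\mathscr{C}$ with error rate $\rho>\epsilon$, and let
$$W=2^{L_e(\mathbf{c}_t)-L_e(h)}.$$
This is a product of independent factors, one for each example. The factor is $1$ if $h(x)=\mathbf{c}_t(x)$. Otherwise it is $2$ if the label was flipped and $1/2$ if it was not. So a factor coming from annotator $i$ has mean

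$$(1-\rho)+2\rho\eta_i+\frac{\rho(1-\eta_i)}{2}\;=\;1-\rho\,\frac{1-3\eta_i}{2}\;\le\;1-\epsilon\,\frac{1-3\eta_i}{8}\;\le\;e^{-\psi(\eta_i)}, \tag{4}$$

where the last step uses $1-e^{-s}\le s$. Multiplying these means and using (3) gives $\mathbb{E}[W]\le\delta/N$.

MDA can output $h$ only if $L_e(h)\le L_e(\mathbf{c}_t)$, that is, only if $W\ge1$. By Markov's inequality this has probability at most $\delta/N$. At most $N-1$ hypotheses are $\epsilon$-bad, so (1) follows. Q.E.D.

This completes the proof of the main theorem. The rest of the section records what the same computation gives with another base.

**Corollary 1** *Let $b>1$, let $0\le\eta_i\le 1/(b+1)$ for all $i$, and put*
$$g_b(\eta)=\epsilon\,(1-1/b)\,\bigl(1-(b+1)\eta\bigr).$$
*Every plan with $\log(N/\delta)\le\sum_i m_i g_b(\eta_i)$ is feasible for MDA.*

**Proof:** Use $b$ in place of $2$ in the definition of $W$. Line (4) becomes
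$$(1-\rho)+b\rho\eta_i+\frac{\rho(1-\eta_i)}{b}=1-\frac{\rho}{\epsilon}\,g_b(\eta_i)\le e^{-g_b(\eta_i)},$$
and the remaining steps are unchanged. Q.E.D.

*Remark (a stronger bound):* Convexity gives $e^{-\epsilon s}\le1-\epsilon+\epsilon e^{-s}$, or equivalently

$$-\log\left[1-\epsilon(1-e^{-s})\right]\le\epsilon s. \tag{5}$$

Hence $4\psi(\eta)\le\epsilon(1-3\eta)/2=g_2(\eta)$, and Theorem 1 remains true with $4\psi$ in place of $\psi$. Taking $b$ close to $1$ covers any noise rates below $1/2$.

*Remark (the endpoints):* After proving their theorem, Garg et al. propose extending it by the values
$$\psi(1/3)=-\log[1-\epsilon(1-e^{-1/18})],\qquad \psi(0)=-\log(1-\epsilon).$$
The first extension follows from Corollary 1. Indeed, $g_{3/2}(\eta)=\epsilon(2-5\eta)/6$ is at least $\epsilon(1-3\eta)/8$ on $(0,1/3)$ and equals $\epsilon/18$ at $1/3$. By (5), $g_{3/2}\ge\psi$ on $(0,1/3]$.

The second extension is valid for plans that use only noiseless annotators, since a bad hypothesis fits $m$ clean examples with probability at most $(1-\epsilon)^m$. It can fail for mixed plans. Take $N=2$, $\epsilon=1/2$, $\delta=2^{-16}$, noise rates $(0,1/4)$ and the plan $(17,1)$, which satisfies (3). Let $h\neq\mathbf{c}_t$ have error rate $\rho>1/2$ and win ties. MDA outputs $h$ if exactly one clean example falls where $h\ne\mathbf{c}_t$, and the noisy example also falls there and is flipped. This has probability $17\rho^2(1-\rho)^{16}/4$, which tends to $17\cdot2^{-20}>\delta$ as $\rho\downarrow1/2$. Theorem 1 itself excludes this endpoint.

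## 3 Cost Optimal Mechanism Design for PAC Learning

Suppose now that the noise rates are private and labels must be bought. The argument in this section is the virtual cost argument of [Myerson, 1981]; see [Archer and Tardos, 2001] for the payment rule in procurement settings. We prove only the parts that the guarantee needs.

### 3.1 Procurement Auction Model

The noise rates are independent, and $\eta_i$ has a positive density $\phi_i$ and distribution function $\Phi_i$ on $I=[0,\bar\eta]$, where $0<\bar\eta\le1/3$. One label costs annotator $i$ the amount $c(\eta_i)$. The function $c$ is positive, strictly decreasing and continuously differentiable on $[0,1/2)$. The **virtual cost** is
$$v_i(s)=c(s)+\frac{1-\Phi_i(s)}{\phi_i(s)}\,|c'(s)|.$$

Write $\Lambda=\log(N/\delta)$ and $m_0=\Lambda/(-\log(1-\epsilon))$. Let $g$ be a non-increasing function on $I$ with $0<g\le-\log(1-\epsilon)$. It measures the worth of one label. Two choices are of interest:

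- **(A)** $\bar\eta<1/3$ and $g=\psi$, with $\psi(0)=-\log(1-\epsilon)$;
- **(B)** $\bar\eta=1/3$ and $g=g_{3/2}$.

A mechanism maps a vector of bids $\hat\eta\in I^n$ to a plan $a(\hat\eta)$ and payments $p(\hat\eta)$. The utility of annotator $i$ is $p_i(\hat\eta)-a_i(\hat\eta)c(\eta_i)$. Let $\alpha_i(s)$ and $\pi_i(s)$ be the expectations of $a_i$ and $p_i$ when $i$ bids $s$ and the others bid truthfully. We take mechanisms to be measurable and these expectations to be finite. A mechanism is:

- **Dominant Strategy Incentive Compatible** (DSIC) if a truthful bid maximizes each annotator's utility, whatever the other bids are;
- **Bayesian Incentive Compatible** (BIC) if $s=\eta_i$ maximizes $\pi_i(s)-\alpha_i(s)c(\eta_i)$, for all $i$ and $\eta_i$;
- **Individually Rational** (IR) if $U_i(s):=\pi_i(s)-\alpha_i(s)c(s)\ge0$ for all $i$ and $s$;
- **PAC compatible** if $\sum_i a_i(\eta)g(\eta_i)\ge\Lambda$ for all $\eta\in I^n$.

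**Regularity Condition:** Each ratio $v_i/g$ is non-increasing on $I$.

*Remark (first correction):* Garg et al. take $\bar\eta=1/3$ and $g=\psi$. Their regularity condition then cannot hold, because $v_i\ge c(1/3)>0$ while $\psi(s)\to0$ as $s\uparrow1/3$. Read literally, their Theorem 4 is therefore vacuous. Choice (A) keeps their function and choice (B) keeps their interval. As an example under (B), uniform priors and $c(s)=e^{-15s}$ give $v_i(s)/g(s)=18e^{-15s}/\epsilon$, so regularity holds.

### 3.2 Incentive Compatibility and Expected Payments

**Lemma 1** *(i) Suppose each $a_i$ is non-decreasing in the bid of annotator $i$. Then the payments*

$$p_i(\hat\eta)=a_i(\hat\eta)c(\hat\eta_i)+\int_0^{\hat\eta_i}a_i(s,\hat\eta_{-i})\,|c'(s)|\,ds, \tag{6}$$

*where $\hat\eta_{-i}$ denotes the other bids, give a DSIC and IR mechanism with $\mathbb{E}[\pi_i(\eta_i)]=\mathbb{E}[a_i(\eta)v_i(\eta_i)]$.*

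*(ii) Every BIC and IR mechanism has $\mathbb{E}[\pi_i(\eta_i)]\ge\mathbb{E}[a_i(\eta)v_i(\eta_i)]$.*

**Proof:** For any mechanism, exchanging the order of integration of non-negative functions gives

$$\mathbb{E}\left[\alpha_i(\eta_i)c(\eta_i)+\int_0^{\eta_i}\alpha_i|c'|\right]=\int_I\alpha_i\bigl(c\,\phi_i+(1-\Phi_i)|c'|\bigr)=\mathbb{E}[a_i(\eta)v_i(\eta_i)]. \tag{7}$$

(i) Fix the other bids and write $A(s)=a_i(s,\hat\eta_{-i})$. A truthful bid earns $\int_0^{\eta_i}A|c'|\ge0$, which gives IR. Bidding $z$ instead lowers the utility by
$$\int_z^{\eta_i}\bigl(A(s)-A(z)\bigr)|c'(s)|\,ds.$$
Since $A$ is non-decreasing, this oriented integral is non-negative for $z$ on either side of $\eta_i$, which gives DSIC. By (6), the left side of (7) is $\mathbb{E}[\pi_i(\eta_i)]$.

(ii) For $z>s$, BIC gives $U_i(z)-U_i(s)\ge\alpha_i(s)(c(s)-c(z))\ge0$. So $U_i$ is non-decreasing, and $U_i'\ge\alpha_i|c'|$ at every interior point where $U_i'$ exists. By Lebesgue's theorem [Royden, 1988, Chapter 5], a non-decreasing function on a compact interval is differentiable almost everywhere, and its increment is at least the integral of its derivative. Since $U_i(0)\ge0$, we get $U_i(\eta_i)\ge\int_0^{\eta_i}\alpha_i|c'|$. Add $\alpha_i(\eta_i)c(\eta_i)$ to both sides, take expectations and use (7). Q.E.D.

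### 3.3 Near-Optimal Auction Mechanism

**Algorithm 2** *Let $i^*$ be the smallest index minimizing $v_i(\hat\eta_i)/g(\hat\eta_i)$. Buy $\lceil\Lambda/g(\hat\eta_{i^*})\rceil$ examples from $i^*$ and none from anyone else. Pay according to (6).*

For a truthful profile $\eta$, let $ALG$ be the virtual cost $\sum_i a_i(\eta)v_i(\eta_i)$ of this purchase. Let $OPT$ be the least value of $\sum_i m_iv_i(\eta_i)$ over plans with $\sum_i m_ig(\eta_i)\ge\Lambda$.

**Theorem 2 (corrected form of [Garg et al., 2012], Theorem 4)** *Under the regularity condition, Algorithm 2 is DSIC, IR and PAC compatible. At every profile,*

$$ALG\le OPT+v_{i^*}(\eta_{i^*})\le(1+1/m_0)\,OPT. \tag{8}$$

*Its expected total payment is at most $1+1/m_0$ times that of any BIC, IR and PAC compatible mechanism.*

**Proof:** PAC compatibility holds by construction. A winner who raises his bid still wins, by regularity, and his contract does not shrink, because $g$ is non-increasing. So Lemma 1(i) gives DSIC and IR.

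Put $v^*=v_{i^*}(\eta_{i^*})$ and $k=\Lambda/g(\eta_{i^*})$, and note that $k\ge m_0$. By the choice of $i^*$, every plan allowed in the definition of $OPT$ satisfies
$$\sum_i m_iv_i(\eta_i)\ge\frac{v^*}{g(\eta_{i^*})}\sum_i m_ig(\eta_i)\ge kv^*.$$
Hence $OPT\ge kv^*\ge m_0v^*$, while $ALG=\lceil k\rceil v^*\le kv^*+v^*$. This proves (8).

By Lemma 1, Algorithm 2 pays $\mathbb{E}[ALG]$ in expectation, and any BIC, IR and PAC compatible mechanism pays at least $\mathbb{E}[OPT]$. Taking expectations in (8) finishes the proof. Q.E.D.

Under either (A) or (B), the plan bought at truthful bids is feasible for MDA by Section 2.2. The difficulty at $\eta=0$ does not arise, because only one annotator is used.

*Remark (second correction):* Rule (6) is equation (21) of Garg et al. Their final algorithm replaces it by a flat price $c(q)$ per example, where $q$ is the threshold bid for winning. That rule is not DSIC in general. A winner with $\eta_i>q$ earns the positive margin $c(q)-c(\eta_i)$ on each example, so he gains from any higher bid that enlarges his contract. We have therefore kept (6).

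## 4 Conclusion

The PAC bound of Garg et al. follows from one identity. For a hypothesis $h$ with error rate $\rho$, each example with noise rate $\eta$ multiplies the expectation of $2^{L_e(\mathbf{c}_t)-L_e(h)}$ by $1-\rho(1-3\eta)/2$. With this identity, the noisy case is proved in the same way as the noiseless bound of [Blumer et al., 1987], where the corresponding factor is $1-\rho$. Changing the base to $3/2$ gives a constraint that stays non-degenerate on all of $[0,1/3]$, so the auction guarantee has content on that whole interval.
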